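\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}[Thm]{Proposition.}

\begin{document}

\begin{center}
{\bfseries\Large Burn-in times and cutoff for aggregation of random coefficient AR(1) and INAR(1) processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
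\end{center}

\begin{abstract}
We start $N$ independent random coefficient INAR(1) processes with Poisson innovations, or AR(1) processes with Gaussian innovations, from zero, and ask when their sum becomes indistinguishable from its stationary version. The coefficients have density $\psi(x)(1-x)^\beta$ with $\beta>0$ and $\psi(1-)\in(0,\infty)$, and laws are compared in total variation, given the coefficients. In the INAR(1) case a window of $m_N\le\infty$ consecutive values of the sum has a cutoff if and only if $N^{(1-\beta)/(1+\beta)}\min(m_N,N^{1/(1+\beta)})\to\infty$. At $\beta=1$ this means exactly that $m_N\to\infty$. For $\beta\ge1$ we find the profile of every such cutoff. In the AR(1) case the whole future of the sum after time $t_N$ is asymptotically stationary for every $t_N\to\infty$ if and only if $\beta\ge1$. At $\beta=1$ and for $1\ll t\ll\sqrt N$ its distance from stationarity is asymptotic to $(4\sqrt\pi)^{-1}(1/\log t-2/\log N)^{1/2}$.
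\end{abstract}

\section{Introduction}

A sum of many short memory time series can have long memory. Robinson \cite{Rob} and Granger \cite{Gra} showed this for independent AR(1) processes whose coefficients are random and may lie close to one. The scaling limits of such sums, taken over both the units and time, were found by Pilipauskait\.e and Surgailis \cite{PilSur}. Barczy, Ned\'enyi and Pap \cite{BNP} obtained the iterated limits for integer-valued (INAR(1)) units, and Pilipauskait\.e, Skorniakov and Surgailis \cite{PSS} treated innovations with infinite variance. Ned\'enyi and Pap \cite{NP} settled the boundary between long and short memory for both models. There the two iterated limits are Brownian motions with logarithmic normalizations, and their variances differ by a factor of two.

In these limit theorems the units are stationary from the outset. The aim of the present paper is to find how long the aggregate needs to become stationary when the units start from zero. The boundary case of \cite{NP} turns out to be critical for this question too, in both models. But the two models, whose limits in \cite{NP} agree up to constants, now behave quite differently.

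The closest earlier work concerns the cutoff phenomenon, that is, abrupt convergence to equilibrium (Diaconis \cite{Dia}). J.~Barrera, Lachaud and Ycart \cite{BLY} proved cutoff for vectors of independent, exponentially converging processes. Lachaud \cite{Lac} and G.~Barrera \cite{Bar} treated averages of Ornstein--Uhlenbeck processes with a common rate, and G.~Barrera and Pardo \cite{BP} treated superpositions in a small noise limit. In our setting only the sum is observed, it is not Markovian, and the relaxation rates accumulate at zero. As a result, the existence of a cutoff depends on how long one watches. For a fixed Gaussian sequence, the relation between loss of memory and the spectral density is classical, see Ibragimov and Rozanov \cite{IR}, and Inoue \cite{Ino} for partial autocorrelations under completely monotone covariances. We borrow the spectral factorization used in that theory.

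Let $\ZZ_+$ and $\NN$ denote the non-negative and the positive integers. Let $\alpha^{(j)}$, $j\in\NN$, be independent copies of a random variable $\alpha$ with density
\begin{equation}\label{dens}
\psi(x)(1-x)^\beta,\quad x\in(0,1),\qquad\text{where}\quad\beta>0,\quad\lim_{x\uparrow1}\psi(x)=\psi_1\in(0,\infty).
\end{equation}
Given these coefficients, the processes $(X^{(j)}_k)_{k\in\ZZ_+}$ are independent, and either all satisfy
\begin{equation}\label{INAR}
X^{(j)}_k=\alpha^{(j)}\circ X^{(j)}_{k-1}+\vare^{(j)}_k,\qquad k\in\NN,
\end{equation}
where $\circ$ is binomial thinning and the innovations are i.i.d.\ Poisson with mean $\lambda>0$, or all satisfy
\begin{equation}\label{AR}
X^{(j)}_k=\alpha^{(j)}X^{(j)}_{k-1}+\vare^{(j)}_k,\qquad k\in\NN,
\end{equation}
with i.i.d.\ $\mathcal N(0,\sigma^2)$ innovations, $\sigma>0$. Put $S_k:=\sum_{j=1}^NX^{(j)}_k$.

For $t\in\NN$ and $m\in\NN\cup\{\infty\}$ consider the window $W:=\{k\in\NN:t\le k<t+m\}$. Let $d_N(t,m)$ be the total variation distance between two conditional laws of $(S_k)_{k\in W}$ given the coefficients: the one with stationary units, and the one with $X^{(j)}_0=0$ for all $j$. Given a deterministic sequence $m=m_N$, the burn-in time is
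\[
T_N(\vare):=\min\{t\in\NN:d_N(s,m_N)\le\vare\text{ for all }s\ge t\},\qquad\vare\in(0,1).
\]
We say that there is a \emph{cutoff} if $T_N(\vare)/T_N(1-\vare)\stoch1$ for every $\vare\in(0,1)$. Limits are taken as $N\to\infty$ unless stated otherwise.

Section \ref{SINAR} gives a necessary and sufficient condition for cutoff in model \eqref{INAR}. A single observation has a cutoff exactly when $\beta<1$, and the whole future exactly when $\beta<2$. At $\beta=1$ every window of diverging length has one, and its location involves the two variances of \cite{NP}. The main tool is a non-asymptotic Gaussian formula for the distance between the two integer-valued paths. For $\beta<1$ we locate the cutoff but do not identify its profile. Section \ref{SAR} treats model \eqref{AR} with $m=\infty$. There $\beta=1$ is the smallest exponent for which the burn-in times stay bounded in probability.

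Throughout, $a_1\ge\dots\ge a_N$ are the ordered values of $\alpha^{(1)},\dots,\alpha^{(N)}$, and
\[
x_j:=1-a_j,\qquad\gamma:=-\log a_1,\qquad b:=N^{1/(1+\beta)}.
\]
Thus $1/\gamma$ is the relaxation time of the slowest unit, and $b$ is its order of magnitude. We write $G(z):=2\Phi(z/2)-1$, where $\Phi$ is the standard normal distribution function.

\section{Burn-in of aggregated randomized INAR(1) processes with Poisson innovations}\label{SINAR}

Given the coefficients, the stationary aggregate has covariances
\begin{equation}\label{Rf}
R(k)=\lambda\sum_{j=1}^N\frac{a_j^{|k|}}{x_j}=\frac1{2\pi}\int_{-\pi}^\pi\ee^{\ii k\omega}f(\omega)\,\dd\omega,
\qquad f(\omega)=\sum_{j=1}^N\frac{\chi(a_j)}{|1-a_j\ee^{\ii\omega}|^2},
\end{equation}
where $\chi(a):=\lambda(1+a)$. Put $\Sigma_W:=(R(k-l))_{k,l\in W}$ and $R_W:=(R(k))_{k\in W}$. Since $f$ is continuous and positive, $\Sigma_W$ is bounded and invertible on $\ell^2(W)$. Define $\Delta,\eta>0$ by
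\begin{equation}\label{Delta}
\Delta^2:=\langle R_W,\Sigma_W^{-1}R_W\rangle
=\sup_{\theta\in\ell^2(W)}\bigl(2\langle\theta,R_W\rangle-\langle\theta,\Sigma_W\theta\rangle\bigr),
\qquad\eta^2:=\frac{\sum_{k\in W}R(k)}{\lambda\sum_{j=1}^Nx_j}.
\end{equation}
The first proposition does not use \eqref{dens}.

\begin{Pro}\label{Gauss}
There is an absolute constant $C$ such that for all $N$, $\lambda$, $t$, $m$ and all coefficients in $(0,1)$,
\[
|d_N(t,m)-G(\Delta)|\le C\eta,\qquad d_N(t,m)\ge1-8\Delta^{-2}.
\]
\end{Pro}

\noindent{\bf Proof of Proposition \ref{Gauss}.}
The values of $d_N$, $\Delta$ and $\eta$ at $m=\infty$ are the increasing limits of their values at finite $m$. So let $m<\infty$, and put $\theta:=\Sigma_W^{-1}R_W$.

First we show that
\begin{equation}\label{pos}
\theta_k\ge0\quad(k\in W),\qquad\sum_{k\in W}\theta_k\le\eta^2.
\end{equation}
The argument is an elementary case of the duality between Stieltjes and complete Bernstein functions \cite{SSV}. In the variable $y=1-\cos\omega$, the function $f$ is a finite sum of terms $c/(y+z)$ with $c,z>0$. It has a negative derivative, and one zero between any two consecutive poles. Hence
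\[
1/f=A+By-\sum_i\frac{c_i}{y+z_i}\qquad\text{with}\quad A\in\RR,\quad B,c_i,z_i>0.
\]
Each $1/(y+z_i)$ is a positive multiple of a Poisson kernel, so it has positive Fourier coefficients. Therefore all Fourier coefficients of $1/f$ of non-zero index are non-positive, while the sum of all its coefficients is $1/f(0)>0$. Thus $1/f$ is a positive multiple of $1-\widehat p$, where $p$ is a symmetric measure on $\ZZ$ of mass less than one. It follows that $R$ is a multiple of $\sum_{n\ge0}p^{*n}$, the Green function of a killed random walk. Start this walk from $0$, and let $\theta'_l$ be the probability that it enters $W$ and does so first at $l$. The strong Markov property gives $R(k)=\sum_{l\in W}\theta'_lR(k-l)$ for $k\in W$. So $\theta=\theta'\ge0$ and $\theta_k\le R(k)/R(0)$. As $R(0)\ge\lambda\sum_jx_j$, we get \eqref{pos}.

Next we view the innovations as immigrants and thinning as survival (compare \cite[Section 2]{BNP}). For a finite interval $I\subset\ZZ$, let $\Pi_I$ count the individuals present exactly at the times in $I$. In the stationary model the $\Pi_I$ are independent Poisson variables with means $\mu_I:=\lambda\sum_ja_j^{|I|-1}x_j$, and
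\[
S_k=\sum_{I\ni k}\Pi_I,\qquad\sum_{I\ni k,l}\mu_I=R(k-l).
\]
We keep only the intervals meeting $W$, whose total mass is finite. Starting from zero deletes those that contain $0$. Put
\[
g_I:=\mathbf 1_{\{0\in I\}},\qquad h_I:=\sum_{k\in I\cap W}\theta_k\in[0,\eta^2].
\]
Then
\begin{equation}\label{match}
\sum_{I\ni k}\mu_Ig_I=R(k)=\sum_{I\ni k}\mu_Ih_I\quad(k\in W),\qquad
\sum_I\mu_Ig_Ih_I=\sum_I\mu_Ih_I^2=\Delta^2.
\end{equation}
Let $P_0$ and $P_g$ be the laws under which the $\Pi_I$ are independent Poisson with means $\mu_I$ and $\mu_I(1-g_I)$, respectively. The observable statistic $Y:=\sum_{k\in W}\theta_kS_k=\sum_Ih_I\Pi_I$ has variance at most $\Delta^2$ under both, and its two means differ by $\Delta^2$. Chebyshev's inequality gives the second assertion.

For the first assertion we may assume that $\eta$ is less than a small absolute constant. Let $P_h$ correspond to the means $\mu_I(1-h_I)$. We claim that
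\begin{equation}\label{swap}
\text{the laws of $(S_k)_{k\in W}$ under $P_g$ and $P_h$ are within $2\eta$ in total variation.}
\end{equation}
We use the Hellinger distance $H(p,q):=\|\sqrt p-\sqrt q\|_2$. It dominates the total variation distance, and its square is subadditive on products. If $\zeta$ and $\zeta'$ are Poisson with means $\kappa$ and $\kappa'$, then
\begin{equation}\label{Hell}
H^2(\zeta,\zeta+1)\le\EE(1-\zeta/\kappa)^2=\frac1\kappa,\qquad
H^2(\zeta,\zeta')\le(\sqrt\kappa-\sqrt{\kappa'})^2\le\frac{(\kappa-\kappa')^2}{\kappa}.
\end{equation}
By the triangle inequality, $H^2(\zeta+z,\zeta+z')\le(z-z')^2/\kappa$ for all $z,z'\in\ZZ$.

The laws $P_g$ and $P_h$ arise from a common Poisson family with means $\mu_I(1-g_I)(1-h_I)$ by adding independent families with means $\mu_I(1-g_I)h_I$ and $\mu_Ig_I(1-h_I)$, respectively. Let $Z_k$ and $Z'_k$ be the contributions of these additions to $S_k$. By \eqref{match} they are Poisson with the same mean, which is at most $R(k)$. Hence $\EE(Z_k-Z_k')^2\le2R(k)$. In the common family the singletons $\{k\}$, $k\in W$, have independent Poisson counts with means at least $\frac\lambda2\sum_jx_j$. Conditioning on everything except these counts, we bound the distance in \eqref{swap} by
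\[
\EE\Biggl[\biggl(\frac{2\sum_{k\in W}(Z_k-Z'_k)^2}{\lambda\sum_jx_j}\biggr)^{1/2}\Biggr]\le2\eta,
\]
as claimed.

By \eqref{match} and \eqref{Hell}, the distance between $P_0$ and $P_h$ is at most $\Delta$. If $\Delta\le\eta$, then $d_N(t,m)\le3\eta$ and $G(\Delta)\le\eta$, and we are done. Suppose that $\Delta>\eta$. The density $\dd P_h/\dd P_0$ is a decreasing function of
\[
Y':=\sum_Ih'_I\Pi_I,\qquad h'_I:=-\log(1-h_I)=h_I(1+O(\eta^2)).
\]
Consider $Y$ under the pair $P_0,P_g$, and $Y'$ under the pair $P_0,P_h$. By \eqref{match} and $h_I\le\eta^2$, in each case both variances and the difference of the means equal $\Delta^2(1+O(\eta^2))$.

A compound Poisson variable with variance $v$ and jumps bounded by $\delta$ is within $C\delta/\sqrt v$, in Kolmogorov distance, of the normal law with the same mean and variance. To see this, split it into $n$ i.i.d.\ summands, apply the Berry--Esseen theorem and let $n\to\infty$. In our four cases this error is $O(\eta^2/\Delta)=O(\eta)$. Since $z\Phi'(z)$ is bounded, the Kolmogorov distance within each of the two pairs is $G(\Delta)+O(\eta)$. For $Y$ this distance is a lower bound for $d_N(t,m)$. For $Y'$ it equals the total variation distance between $P_0$ and $P_h$, so \eqref{swap} gives the matching upper bound.
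\proofend

From now on we assume \eqref{dens}. Our theorems concern only the law of $(a_1,\dots,a_N)$ for each $N$, so we may choose a convenient realization. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process, let $Q$ be the quantile function of $1-\alpha$, and set $x_j=Q(\Gamma_j/\Gamma_{N+1})$. The numbers
\[
\xi_j:=\bigl((1+\beta)\Gamma_j/\psi_1\bigr)^{1/(1+\beta)},\qquad j\in\NN,
\]
form a Poisson process on $(0,\infty)$ with intensity $\psi_1x^\beta\,\dd x$. We have $Q(u)\sim((1+\beta)u/\psi_1)^{1/(1+\beta)}$ as $u\downarrow0$, and $\Gamma_j/j\to1$ almost surely. Hence, almost surely,
\begin{equation}\label{array}
x_j\asymp(j/N)^{1/(1+\beta)}\quad(1\le j\le N),\qquad x_j\sim\xi_j/b\quad\text{whenever }j/N\to0,
\end{equation}
and the empirical law of $x_1,\dots,x_N$ converges weakly to the law of $1-\alpha$. In particular, $\gamma\sim x_1\sim\xi_1/b$.

In the next proposition and in the remaining proofs we fix such a realization and take $N$ large. Constants, including those implicit in $\asymp$, may depend on the realization, on the model and on quantities declared fixed, but not on $N$, $t$, $m$ or the indices. Bounds and limits proved in this way give bounds in probability and limits in distribution for the original coefficients.

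Put $r(k):=R(k)-R(k+1)=\lambda\sum_ja_j^k$ for $k\in\ZZ_+$. For $y\ge1$ let
\[
\Lambda(y):=\begin{cases}y^{1-\beta},&\beta<1,\\ \log(\ee y),&\beta=1,\\ 1,&\beta>1.\end{cases}
\]

\begin{Pro}\label{est}
Fix $K\ge1$.

{\rm(i)} We have $R(k)\le CNk^{-\beta}$ for all $k\in\NN$, and
\begin{align*}
R(k)&\asymp Nk^{-\beta},&r(k)&\asymp Nk^{-1-\beta}&&\text{for }1\le k\le Kb,\\
R(k)&\asymp b\,\ee^{-\gamma k},&r(k)&\asymp\ee^{-\gamma k}&&\text{for }k\ge b.
\end{align*}
If $k/b\to\infty$, then $R(k)\sim\lambda\ee^{-\gamma k}/\gamma$.

{\rm(ii)} Define $f$ as in \eqref{Rf} with any fixed positive continuous $\chi$ on $[0,1]$. Let $1\le\ell=\ell_N\le Kb$, and let $q=q_N$ be a probability density on $[-\pi,\pi]$ with $q(\omega)\le K\ell/(1+\ell^2\omega^2)$. Then
\[
\int fq\asymp\Bigl(\int q/f\Bigr)^{-1}\asymp N\Lambda(\ell).
\]
If $\ell\to\infty$, then the first two expressions are asymptotic to $\chi(1)\psi_1N\log\ell$ when $\beta=1$, and to $N\EE(\chi(\alpha)(1-\alpha)^{-2})$ when $\beta>1$.
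\end{Pro}

\noindent{\bf Proof of Proposition \ref{est}.}
(i) By \eqref{array} and $a_j^k\le\ee^{-kx_j}$,
\[
R(k)\le CN\int_0^\infty u^{-1/(1+\beta)}\exp\bigl(-cku^{1/(1+\beta)}\bigr)\,\dd u=C'Nk^{-\beta},
\]
and likewise $r(k)\le CNk^{-1-\beta}$. If $k\le Kb$ and $c$ is small, then all indices $j\le\max(1,cNk^{-1-\beta})$ satisfy $x_j\le\min(1/2,C/k)$. These indices alone give the lower bounds.

The sequences $\ee^{\gamma k}R(k)$ and $\ee^{\gamma k}r(k)$ are non-increasing and bounded below by $\lambda/x_1$ and $\lambda$. At $k=\lfloor b\rfloor$ they are of order $b$ and $1$, which proves the estimates for $k\ge b$. For such $k$, the terms with $j\ge2$ contribute at most $Cb(a_2/a_1)^{k-b}$ to $\ee^{\gamma k}R(k)$. Since $(a_2/a_1)^b\to\ee^{\xi_1-\xi_2}<1$, the last claim follows.

(ii) We have $|1-a_j\ee^{\ii\omega}|^2=x_j^2+4a_j\sin^2(\omega/2)\asymp x_j^2+\omega^2$. With $y:=\min(b,\pi/|\omega|)$, \eqref{array} gives
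\begin{equation}\label{forder}
f(\omega)\asymp N\int_0^1\frac{\dd u}{u^{2/(1+\beta)}+y^{-2}}\asymp N\Lambda(y).
\end{equation}
Hence, for $|u|\le\pi\ell$, both $f(u/\ell)/(N\Lambda(\ell))$ and its reciprocal are at most $C\max(|u|,1/|u|)^\kappa$, where $\kappa:=\max(1-\beta,1/2)<1$. This bound is integrable against $\dd u/(1+u^2)$. Together with $\int fq\cdot\int q/f\ge1$, this proves the first claim.

By dominated convergence, it remains to show that $f(u/\ell)$ has the stated asymptotics for fixed $u\ne0$. If $\beta>1$, this follows from the convergence of the empirical law and the bound $\sum_{j\le\delta N}x_j^{-2}\le C\delta^{(\beta-1)/(\beta+1)}N$. Let $\beta=1$ and fix a large $K'$. The indices outside $(K',N/K')$ contribute $O(N)$. By \eqref{array}, up to a factor that tends to one as $N\to\infty$ and then $K'\to\infty$, the others contribute
\[
\sum_{K'<j<N/K'}\frac{\chi(1)}{2j/(\psi_1N)+u^2/\ell^2}=\chi(1)\psi_1N\log\ell+O(N).
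\]
This completes the proof.
\proofend

In the rest of this section $m=m_N\in\NN\cup\{\infty\}$ and $\ell:=\min(m,b)$.

\begin{Thm}\label{crit}
Under \eqref{dens}, model \eqref{INAR} has a cutoff if and only if
\begin{equation}\label{cond}
b^{1-\beta}\ell\to\infty.
\end{equation}
More precisely, the following statements hold.

{\rm(i)} Under \eqref{cond}, $A_N:=b^{1-\beta}\ell/\Lambda(\ell)\to\infty$, and for every $\vare\in(0,1)$,
\[
T_N(\vare)=\frac{\log A_N}{2\gamma}+O_{\PP}(b).
\]

{\rm(ii)} Suppose that $b^{1-\beta}\ell$ is bounded, which forces $\beta\ge1$. Put
\[
\tau:=\min\bigl((Nm)^{1/(2\beta)},N^{1/(2\beta-1)}\bigr).
\]
Then $T_N(\vare)/\tau$ and $\tau/T_N(\vare)$ are bounded in probability for every $\vare\in(0,1)$, and for every $K\ge1$,
\[
\lim_{\vare\downarrow0}\,\liminf_{N\to\infty}\,\PP\bigl(T_N(\vare)>K\,T_N(1-\vare)\bigr)=1.
\]
\end{Thm}

Condition \eqref{cond} always holds if $\beta<1$, and never if $\beta\ge2$. For $1\le\beta<2$ it says that $m_N/N^{(\beta-1)/(\beta+1)}\to\infty$.

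\medskip
\noindent{\bf Proof of Theorem \ref{crit}.}
(i) The divergence of $A_N$ follows from the definition of $\Lambda$. Let $t\ge b$, and extend $R_W$ by zero to $\ZZ$. By Proposition \ref{est}(i), and by summation by parts for the decreasing sequence $R$,
\[
\|R_W\|^2\asymp\ell R(t)^2,\qquad|\widehat{R_W}(\omega)|\le CR(t)\min(\ell,1/|\omega|).
\]
So Proposition \ref{est}(ii) applies to $q:=|\widehat{R_W}|^2/(2\pi\|R_W\|^2)$. Restricting the supremum in \eqref{Delta} to multiples of $R_W$, or extending it to $\ell^2(\ZZ)$, we obtain
\begin{equation}\label{sand}
\|R_W\|^2\Bigl(\int fq\Bigr)^{-1}\le\Delta^2\le\|R_W\|^2\int q/f.
\end{equation}
Since also $\sum_jx_j\asymp N$, it follows that
\begin{equation}\label{orders}
\Delta^2\asymp A_N\ee^{-2\gamma t},\qquad\eta^2\asymp\ell b^{-\beta}\ee^{-\gamma t},\qquad t\ge b.
\end{equation}

Fix $u>0$. The time $t=\lfloor(\frac12\log A_N-u)/\gamma\rfloor$ eventually exceeds $b$, and at this time Proposition \ref{Gauss} gives $d_N(t,m)\ge1-C\ee^{-2u}$. It remains to show that
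\begin{equation}\label{up}
d_N(t,m)\le C\ee^{-u}+o(1)\qquad\text{uniformly in }t\ge(\tfrac12\log A_N+u)/\gamma,
\end{equation}
with $C$ independent of $u$. If $\beta\ge1$, then $\eta^2\le C\ee^{-\gamma t}\le CA_N^{-1/2}$, and \eqref{up} follows from Proposition \ref{Gauss}.

Let $\beta<1$ and $m\le b$. Group the counts $\Pi_I$ according to the trace $I\cap W$. The grouped counts determine $(S_k)_{k\in W}$, and the zero start affects only the traces containing $t$. For $0\le i<m-1$, it lowers the mean count of the trace $\{t,\dots,t+i\}$ from $r(i)$ to $r(i)-r(t+i)$. It lowers that of the trace $W$ from $R(m-1)$ to $R(m-1)-R(t+m-1)$. By \eqref{Hell} and monotonicity,
\[
d_N(t,m)^2\le\frac{m\,r(t)^2}{r(m)}+\frac{R(t)^2}{R(m)}
\le C\,\frac{m^{2+\beta}+b^2m^\beta}{N}\,\ee^{-2\gamma t}\le C'A_N\ee^{-2\gamma t}.
\]

Finally, let $\beta<1$ and $m>b$, so that $A_N=b$. The vector of all $N$ units is Markov. At time $t$ its coordinates are independent Poisson variables, with means $\lambda(1-a_j^t)/x_j$ instead of $\lambda/x_j$. By \eqref{Hell},
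\begin{equation}\label{panel}
d_N(t,m)^2\le\lambda\sum_j\frac{a_j^{2t}}{x_j}=R(2t)\le Cb\,\ee^{-2\gamma t}.
\end{equation}
This proves \eqref{up}, hence (i). As $\gamma\asymp1/b$ and $A_N\to\infty$, there is a cutoff.

(ii) Put $\varphi(y):=Ny^{-2\beta}\min(m,y)$. Then $\tau\to\infty$, $\varphi(\tau)=1$, and $\varphi(u\tau)$ lies between $u^{-2\beta}$ and $u^{1-2\beta}$ for every $u>0$. Since $\varphi(b)=b^{1-\beta}\ell$ is bounded, $\tau=O(b)$.

The spectrum of $\Sigma_W$ lies in $[cN,CN]$. The lower bound follows from \eqref{forder}, and so does the upper bound if $\beta>1$. If $\beta=1$, then $m$ is bounded and $\|\Sigma_W\|\le mR(0)\le CN$. Thus $\Delta^2\asymp N^{-1}\sum_{k\in W}R(k)^2$. By Proposition \ref{est}(i),
\[
\Delta^2\le C\varphi(t)\quad(t\in\NN),\qquad\Delta^2\ge c_K\varphi(t)\quad(t\le3K\tau),\qquad\eta^2\le C\sum_{k\in W}k^{-\beta}.
\]
The last sum tends to zero as $t\to\infty$, uniformly in large $N$. By Proposition \ref{Gauss}, $d_N(\lceil u\tau\rceil,m)$ is eventually close to $1$ if $u$ is small, and $\sup_{t\ge u\tau}d_N(t,m)$ is eventually close to $0$ if $u$ is large. So $T_N(\vare)\asymp\tau$. The same bounds give
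\[
\limsup_{N\to\infty}\,\sup_{t\ge\tau}d_N(t,m)<1,\qquad\liminf_{N\to\infty}d_N(\lceil2K\tau\rceil,m)>0.
\]
Hence, if $\vare$ is below a positive threshold depending on $K$ and the realization, then eventually $T_N(1-\vare)\le\lceil\tau\rceil$ and $T_N(\vare)>2K\tau$. Fatou's lemma gives (ii).

If \eqref{cond} fails, then (ii) applies along a subsequence, so there is no cutoff.
\proofend

\begin{Thm}\label{prof}
Consider model \eqref{INAR} under \eqref{dens}.

{\rm(i)} Let $\beta\ge1$ and assume \eqref{cond}. With $\ee^{-\infty}:=0$, put
\[
V_N:=\begin{cases}\lambda\psi_1N\log\min(m^2,N),&\beta=1,\\[1mm]
\lambda N\EE\Bigl(\dfrac{1+\alpha}{(1-\alpha)^2}\Bigr),&\beta>1,\end{cases}
\qquad t_N^*:=\frac1{2\gamma}\log\frac{\lambda^2(1-\ee^{-2\gamma m})}{2\gamma^3V_N}.
\]
Then for every $u\in\RR$,
\[
d_N\bigl(\lfloor t_N^*+u/\gamma\rfloor,m\bigr)\stoch G(\ee^{-u}).
\]

{\rm(ii)} Let $\beta=1$ and fix $m\in\NN$. Let $s_m$ be the sum of the entries of the inverse of the matrix $\bigl(\lambda\EE(\alpha^{|k-l|}/(1-\alpha))\bigr)_{k,l=1}^m$. Then for every $u>0$,
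\[
d_N\bigl(\lfloor u\sqrt N\rfloor,m\bigr)\distr
G\biggl(\lambda\sqrt{s_m}\sum_{j=1}^\infty\frac{\ee^{-u\xi_j}}{\xi_j}\biggr).
\]
\end{Thm}

\noindent{\bf Proof of Theorem \ref{prof}.}
(i) Here $\ell\to\infty$ and $\ee^{2\gamma t_N^*}\asymp A_N$. So $t:=\lfloor t_N^*+u/\gamma\rfloor$ satisfies $t/b\to\infty$, and $\eta\to0$ by \eqref{orders}. From \eqref{sand} and the asymptotic statements of Proposition \ref{est},
\[
\Delta^2\sim\frac1{V_N}\sum_{k\in W}\frac{\lambda^2\ee^{-2\gamma k}}{\gamma^2}
\sim\frac{\lambda^2(1-\ee^{-2\gamma m})}{2\gamma^3V_N}\,\ee^{-2\gamma t}\to\ee^{-2u}.
\]
Now apply Proposition \ref{Gauss}.

(ii) By \eqref{array} and dominated convergence, every entry of $N^{-1/2}R_W$ tends to $\lambda\sum_j\ee^{-u\xi_j}/\xi_j$. In particular $\eta\to0$. The convergence of the empirical law and the bound $\sum_{j\le\delta N}x_j^{-1}\le C\sqrt\delta N$ show that $N^{-1}\Sigma_W$ tends to the stated matrix. That matrix is invertible because $f\ge cN$. Proposition \ref{Gauss} completes the proof.
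\proofend

At $\beta=1$, the two branches $2\lambda\psi_1N\log m$ and $\lambda\psi_1N\log N$ of $V_N$ are the variances per unit time in the two iterated limits of \cite[Theorems 2.3 and 2.4]{NP}. For $\beta=1$ and $m=\infty$, Theorem \ref{crit} reads
\begin{equation}\label{loglog}
\gamma\,T_N(\vare)=\tfrac14\log N-\tfrac12\log\log N+O_{\PP}(1).
\end{equation}
This also determines the burn-in for an observer who does not know the coefficients.

\begin{Thm}\label{ann}
In model \eqref{INAR} under \eqref{dens} with $\beta=1$, let $\overline d_N(t)$ be the total variation distance between the two unconditional laws of $(S_k)_{k\ge t}$. Then for every $u>0$,
\[
\overline d_N\bigl(\lfloor u\sqrt N\log N\rfloor\bigr)\to1-\exp\Bigl(-\frac{\psi_1}{32u^2}\Bigr).
\]
\end{Thm}

\noindent{\bf Proof of Theorem \ref{ann}.}
Given the coefficients, the vector of all units is an irreducible positive recurrent Markov chain. So under both laws the empirical covariances of $(S_k)_{k\ge t}$ converge almost surely to $R$. The sequence $R$ consists of the moments of the measure $\lambda\sum_j\delta_{a_j}/(1-a_j)$, so it determines $(a_1,\dots,a_N)$. Thus the ordered coefficients are the same measurable function of the path under both laws, and $\overline d_N(t)=\EE\,d_N(t,\infty)$.

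By \eqref{loglog}, $T_N(\vare)/(\sqrt N\log N)\to1/(4\xi_1)$ for every $\vare$. Since $d_N(t,\infty)$ is non-increasing in $t$, bounded convergence gives the limit $\PP(\xi_1<1/(4u))=\PP(\Gamma_1<\psi_1/(32u^2))$.
\proofend

\section{Burn-in of aggregated randomized AR(1) processes with Gaussian innovations}\label{SAR}

We now consider model \eqref{AR} with $m=\infty$, and write $d_N(t):=d_N(t,\infty)$. An empty INAR(1) unit with coefficient near one starts many standard deviations below its mean. An AR(1) unit started from zero is at its mean, so only the covariances reveal the initial condition.

Let $f$ be as in \eqref{Rf} with $\chi\equiv\sigma^2$. This is the spectral density of the stationary aggregate. Let $F$ be the outer function on the unit disc with $|F(\ee^{\ii\omega})|^2=f(\omega)$ and $F(0)>0$. Then $F$ and $1/F$ are bounded, $F$ is positive on $(0,1)$, and
\begin{equation}\label{outer}
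\log F(a)^2=\int q_a\log f,\qquad q_a(\omega):=\frac{1-a^2}{2\pi|1-a\ee^{\ii\omega}|^2},\qquad a\in(0,1).
\end{equation}
Define the $N\times N$ matrix $M$ by
\[
M_{ij}:=\frac{\sqrt{v_iv_j}}{1-a_ia_j},\qquad v_j:=\frac{\sigma^2a_j^{2t}}{(1-a_j^2)F(a_j)^2}.
\]
Let $\rho_1,\dots,\rho_N$ be its eigenvalues, and put $\rho:=(\sum_i\rho_i^2)^{1/2}=(\sum_{i,j}M_{ij}^2)^{1/2}$.

\begin{Pro}\label{Gram}
The quantity $d_N(t)$ equals the total variation distance between $\bigotimes_i\mathcal N(0,1)$ and $\bigotimes_i\mathcal N(0,1-\rho_i)$. If $\rho\to0$, then $d_N(t)=O(\rho)$. If in addition $\max_i\rho_i=o(\rho)$, then $d_N(t)\sim\rho/(2\sqrt\pi)$.
\end{Pro}

\noindent{\bf Proof of Proposition \ref{Gram}.}
Identify $\ell^2(W)$ with $\ell^2(\ZZ_+)$ and with the Hardy space of the disc. The stationary covariance operator is $\Sigma=U^*U$, where $U$ is multiplication by $F$. A stationary unit with coefficient $a$ is the sum of a unit started from zero and the independent sequence $a^kX_0$. So the zero start replaces $\Sigma$ by $\Sigma-B$, where
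\[
B:=\sum_{j=1}^N\frac{\sigma^2a_j^{2t}}{1-a_j^2}\,e_j\otimes e_j,\qquad e_j:=(a_j^k)_{k\in\ZZ_+}.
\]
As $e_j$ is the reproducing kernel at $a_j$, we have $U^*e_j=F(a_j)e_j$, and therefore
\[
\langle e_i,\Sigma^{-1}e_j\rangle=\frac1{F(a_i)F(a_j)(1-a_ia_j)}.
\]
Hence $\Sigma^{-1/2}B\Sigma^{-1/2}$ and $M$ have the same non-zero eigenvalues. Diagonalizing the two Gaussian laws simultaneously gives the first claim.

Let $Z_i$ be the standard normal coordinates, and let $\mathcal L$ be the density of the second product law with respect to the first. If $\rho\to0$, then
\[
\EE\mathcal L^2=\prod_i(1-\rho_i^2)^{-1/2}=1+\rho^2/2+O(\rho^4).
\]
The orthogonal projection of $\mathcal L$ on the span of $1$ and the $Z_i^2-1$ is $1-\frac12\sum_i\rho_i(Z_i^2-1)$, with squared norm $1+\rho^2/2$. Consequently,
\[
d_N(t)=\tfrac12\EE|\mathcal L-1|=\tfrac14\EE\Bigl|\sum_i\rho_i(Z_i^2-1)\Bigr|+O(\rho^2)=O(\rho).
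\]
If $\max_i\rho_i=o(\rho)$, then the last sum divided by $\sqrt2\rho$ is asymptotically standard normal by Lyapunov's theorem. It has variance one, so its absolute mean tends to $\sqrt{2/\pi}$.
\proofend

By \eqref{outer} and Jensen's inequality, $F(a)^2$ lies between $(\int q_a/f)^{-1}$ and $\int fq_a$. Proposition \ref{est}(ii) applies to $q_{a_j}$ with $\ell=1/x_j$, and gives
\begin{equation}\label{Fest}
F(a_j)^2\asymp N\Lambda(1/x_j),\qquad
F(a_j)^2\sim\sigma^2\psi_1N\log(1/x_j)\quad\text{if }\beta=1,\ j/N\to0.
\end{equation}

\begin{Thm}\label{ARcrit}
Consider model \eqref{AR} under \eqref{dens} with $\beta=1$. If $t=t_N\to\infty$ and $t/\sqrt N\to0$, then
\[
\Bigl(\frac1{\log t}-\frac2{\log N}\Bigr)^{-1/2}d_N(t)\stoch\frac1{4\sqrt\pi}.
\]
\end{Thm}

The limit depends neither on $\psi$ nor on $\sigma$. The quantities $\log t$ and $\frac12\log N$ are, up to the common factor $\sigma^2\psi_1N$, the variances per unit time in \cite[Theorems 3.3 and 3.4]{NP}.

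\medskip
\noindent{\bf Proof of Theorem \ref{ARcrit}.}
Put $n:=N/t^2$, so that $n\to\infty$ and $n/N\to0$. Let
\[
L_y:=\log\frac{\ee N}y,\qquad u_j:=\frac{a_j^{2t}}{L_j},\qquad k(i,j):=\frac1{\sqrt{ij}\,(\sqrt i+\sqrt j)^2}.
\]
Since $1-a_ia_j=x_i+x_j-x_ix_j$, relations \eqref{array} and \eqref{Fest} give
\begin{equation}\label{Mest}
M_{ij}^2\le Ck(i,j)u_iu_j,\qquad
M_{ij}^2\sim\tfrac14k(i,j)u_iu_j\quad\text{if }i,j\to\infty,\ (i+j)/N\to0.
\end{equation}
We have $a_j^{2t}\le\exp(-c\sqrt{j/n})$ and $L_n/L_j\le1+\log^+(j/n)$. So, with a smaller $c$,
\begin{equation}\label{uest}
u_j\le CL_n^{-1}\exp\bigl(-c\sqrt{j/n}\bigr),\qquad1\le j\le N.
\end{equation}
Comparison with an integral gives
\[
D:=\sum_{j\le n}\frac1{jL_j^2}=\frac1{L_n}-\frac1{L_1}+O(L_n^{-2})=\frac{\log n}{L_n(L_n+\log n)}+O(L_n^{-2}).
\]
Both $L_n$ and $\log n$ diverge, so
\begin{equation}\label{Dest}
L_n^{-2}=o(D),\qquad D\sim\frac{\log n}{2\log t\,\log N}=\frac12\Bigl(\frac1{\log t}-\frac2{\log N}\Bigr).
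\end{equation}

We show that $\rho^2\sim D/2$. As $\sum_jk(i,j)\le\int_0^\infty k(i,y)\,\dd y=2/i$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{Schur}
\sum_{i,j}k(i,j)z_iz'_j\le2\Bigl(\sum_i\frac{z_i^2}i\Bigr)^{1/2}\Bigl(\sum_j\frac{(z_j')^2}j\Bigr)^{1/2},\qquad z_i,z_j'\ge0.
\end{equation}
Fix a large $K$ and let $J:=(K,n/K]$. We have $\sum_{j\in J}u_j^2/j\le D$, and \eqref{uest} gives $\sum_{j\notin J}u_j^2/j=O(L_n^{-2})=o(D)$. By \eqref{Mest} and \eqref{Schur}, the pairs with an index outside $J$ contribute $o(D)$ to $\rho^2$.

For $j\in J$ we have $a_j^{2t}\ge\exp(-C/\sqrt K)$, with $C$ independent of $K$. So there are numbers $\delta_K$, tending to zero as $K\to\infty$, such that for large $N$,
\[
(1-\delta_K)\frac{k(i,j)}{4L_iL_j}\le M_{ij}^2\le(1+\delta_K)\frac{k(i,j)}{4L_iL_j},\qquad i,j\in J.
\]
Now \eqref{Schur} gives $\limsup\rho^2/D\le(1+\delta_K)/2$. For the lower bound keep only the pairs with $K^2<i\le n/K^2$ and $i/K\le j\le Ki$. For these $L_j/L_i\to1$ uniformly, and, after enlarging $\delta_K$,
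\[
\sum_{i/K\le j\le Ki}k(i,j)\ge\int_{2i/K}^{Ki}k(i,y)\,\dd y\ge(1-\delta_K)\frac2i.
\]
The sum of $1/(iL_i^2)$ over the retained $i$ is $D-O(L_n^{-2})$. Thus $\liminf\rho^2/D\ge(1-\delta_K)^2/2$. Letting $K\to\infty$ proves $\rho^2\sim D/2$.

Finally, \eqref{Mest} and \eqref{uest} give $0\le M_{ij}\le CL_n^{-1}\sqrt{k(i,j)}$. Moreover,
\[
\sum_j\sqrt{k(i,j)}\;j^{-1/2}\le i^{-1/2}\int_0^\infty\frac{y^{-3/4}}{1+\sqrt y}\,\dd y,
\]
and the integral is finite. By Schur's test and \eqref{Dest}, $\max_i\rho_i=O(L_n^{-1})=o(\rho)$. Proposition \ref{Gram} gives $d_N(t)\sim\sqrt{D/2}/(2\sqrt\pi)$, which by \eqref{Dest} is the assertion.
\proofend

The last theorem shows that $\beta=1$ is the boundary case in this model as well.

\begin{Thm}\label{ARall}
Consider model \eqref{AR} under \eqref{dens}.

{\rm(i)} If $\beta\ge1$, then $d_N(t_N)\stoch0$ for every sequence $t_N\to\infty$.

{\rm(ii)} If $\beta<1$, then for every $u>0$ both $1/d_N(\lceil ub\rceil)$ and $1/(1-d_N(\lceil ub\rceil))$ are bounded in probability. In particular, there is no cutoff.
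\end{Thm}

\noindent{\bf Proof of Theorem \ref{ARall}.}
(i) If $\beta=1$, apply Theorem \ref{ARcrit} at the time $\min(t_N,\lceil N^{1/4}\rceil)$ and use that $d_N$ is non-increasing. If $\beta>1$, then \eqref{array} and \eqref{Fest} give
\[
\rho\le\sum_jM_{jj}\le\frac CN\sum_j\frac{a_j^{2t}}{x_j^2}
\le C'\int_0^\infty y^{-2/(1+\beta)}\exp\bigl(-cty^{1/(1+\beta)}\bigr)\,\dd y=C''t^{1-\beta},
\]
and Proposition \ref{Gram} applies.

(ii) Let $t=\lceil ub\rceil$. Then $a_1^{2t}\to\ee^{-2u\xi_1}\in(0,1)$, and $F(a_1)^2\asymp Nb^{1-\beta}=b^2$ by \eqref{Fest}. So $\max_i\rho_i\ge M_{11}\ge c>0$, and $d_N(t)$ is bounded away from zero by Proposition \ref{Gram}.

By the Markov property, $d_N(t)$ is at most the distance between the two laws of the vector of all units at time $t$. Their likelihood ratio $\mathcal L$ satisfies $\EE\mathcal L^2=\prod_j(1-a_j^{4t})^{-1/2}$ under the stationary law. This is bounded, because $a_1^{4t}$ stays away from one and $\sum_ja_j^{4t}\le\sum_j\exp(-cuj^{1/(1+\beta)})$. The Paley--Zygmund inequality gives
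\[
1-d_N(t)\ge\EE\min(1,\mathcal L)\ge\frac1{8\EE\mathcal L^2},
\]
so $d_N(t)$ is bounded away from one. Taking $u=1$ and $u=2$ excludes a cutoff, as in the proof of Theorem \ref{crit}(ii).
\proofend

\begin{thebibliography}{99}

\bibitem{BNP} M.~Barczy, F.~Ned\'enyi and G.~Pap. Iterated limits for aggregation of randomized INAR(1) processes with Poisson innovations. \emph{J. Math. Anal. Appl.} 451, 2017. arXiv:1509.05149.

\bibitem{Bar} G.~Barrera. Abrupt convergence for a family of Ornstein--Uhlenbeck processes. \emph{Braz. J. Probab. Stat.} 32:188--199, 2018.

\bibitem{BP} G.~Barrera and J.~C. Pardo. Cut-off phenomenon for Ornstein--Uhlenbeck processes driven by L\'evy processes. \emph{Electron. J. Probab.} 25, 2020.

\bibitem{BLY} J.~Barrera, B.~Lachaud and B.~Ycart. Cut-off for $n$-tuples of exponentially converging processes. \emph{Stochastic Process. Appl.} 116:1433--1446, 2006.

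\bibitem{Dia} P.~Diaconis. The cutoff phenomenon in finite Markov chains. \emph{Proc. Natl. Acad. Sci. USA} 93:1659--1664, 1996.

\bibitem{Gra} C.~W.~J. Granger. Long memory relationships and the aggregation of dynamic models. \emph{J. Econometrics} 14:227--238, 1980.

\bibitem{IR} I.~A. Ibragimov and Yu.~A. Rozanov. \emph{Gaussian Random Processes}. Springer, 1978.

\bibitem{Ino} A.~Inoue. Asymptotics for the partial autocorrelation function of a stationary process. \emph{J. Anal. Math.} 81:65--109, 2000.

\bibitem{Lac} B.~Lachaud. Cut-off and hitting times of a sample of Ornstein--Uhlenbeck processes and its average. \emph{J. Appl. Probab.} 42:1069--1080, 2005.

\bibitem{NP} F.~Ned\'enyi and G.~Pap. Iterated scaling limits for aggregation of random coefficient AR(1) and INAR(1) processes. \emph{Statist. Probab. Lett.} 118, 2016. arXiv:1601.04679.

\bibitem{PSS} V.~Pilipauskait\.e, V.~Skorniakov and D.~Surgailis. Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes with infinite variance. \emph{Adv. Appl. Probab.} 52, 2020. arXiv:1901.05380.

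\bibitem{PilSur} V.~Pilipauskait\.e and D.~Surgailis. Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes. \emph{Stochastic Process. Appl.} 124:1011--1035, 2014.

\bibitem{Rob} P.~M. Robinson. Statistical inference for a random coefficient autoregressive model. \emph{Scand. J. Statist.} 5:163--168, 1978.

\bibitem{SSV} R.~L. Schilling, R.~Song and Z.~Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. Second edition, De Gruyter, 2012.

\end{thebibliography}

\end{document}
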